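# A Short Proof of Finite Length Fidelity Bounds for Binary Stabilizer and CSS Codes in the Depolarizing Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Ashikhmin's finite length lower bounds on the average fidelity of uniformly random binary stabilizer and CSS codes in the symmetric depolarizing channel. The bounds are obtained with their original constants, both with and without expurgation.

The largest part of the original proof computes the exact average quantum enumerators of CSS codes. We find them without counting codes. First, we note that a random nested pair of codes, conditioned on one parity check, is a random nested pair inside a hyperplane. This expresses one enumerator as a combination of the $n$-th powers of three linear forms. Next, we observe that the MacWilliams substitution permutes these forms up to scalars, which gives the other enumerator.

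## I. Introduction

How well a quantum code protects a state from noise is measured by its fidelity. For stabilizer codes of growing length, exponential bounds on the fidelity were proved by Hamada [2] and Barg [3]. Bounds for each fixed length were obtained by Ashikhmin [1], whose main result is an explicit lower bound on the average fidelity of binary stabilizer codes, and of binary CSS codes, in the symmetric depolarizing channel. This result has three parts:

- a bound in terms of quantum enumerators [1, Theorem 1, Corollary 2];
- an expurgation step [1, Theorem 6];
- the exact average enumerators of the two ensembles [1, Theorems 4 and 18].

Most of the work goes into the CSS enumerators. Their derivation uses five lemmas that count subspaces, five theorems that count the codes containing a vector of a given type, and two sums of Krawtchouk polynomials. We know of no other derivation of these enumerators.

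Replacing such counts by symmetry is an old idea. For stabilizer codes it goes back to [6], and Ostrev [7] uses a random symplectic map to obtain finite length bounds. For nested pairs of classical codes, Matsumoto [8, Lemma 1] uses the general linear group to treat a bit error or a phase error alone. This is the earlier argument closest to ours. One-sided probabilities of the same kind appear in [9, Appendix C] and [10, Section III]. They do not determine the quantum enumerators, because the bit part and the phase part of a CSS code are dependent. Orbits of pairs of codewords are used in [11, Appendix F] to average enumerators over a different ensemble.

Here we prove all three parts of the result of [1]. The simplification is in the third part and consists of two steps. First, we handle the dependence by conditioning on the phase part. This leaves the same one-sided problem in dimension $n-1$, so a single two-line lemma replaces all the counting of codes. Second, we write the resulting enumerator in the form
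$$\alpha x^n+\beta(x+y)^n+\gamma(x+3y)^n ,$$
whose MacWilliams transform can be read off. A two-term version of this device is used for stabilizer codes in [1]. The first two parts were already short in [1]. We reprove them by the same ideas, so that no result of [1] is assumed.

Section II fixes the notation. Section III bounds the fidelity of one code, and Section IV treats averaging, the stabilizer ensemble and expurgation. Section V contains the new argument and the complete bound. Section VI gives the asymptotic form of the CSS enumerators, and the Appendix checks that our constants are those of [1].

## II. Preliminaries

### A. Depolarizing Channel and Stabilizer Codes

We write vectors of $\mathbb F_4^n$ as pairs $\mathbf e=(\mathbf a,\mathbf b)$ with $\mathbf a,\mathbf b\in\mathbb F_2^n$. The *support* of $\mathbf e$ is $\{j:(a_j,b_j)\ne(0,0)\}$, and its size is the weight $\mathrm{wt}(\mathbf e)$. Put
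$$\mathbf e*\mathbf e'=\mathbf a\cdot\mathbf b'+\mathbf a'\cdot\mathbf b\in\mathbb F_2,\qquad E_{\mathbf e}=\bigotimes_{j=1}^n i^{a_jb_j}\sigma_x^{a_j}\sigma_z^{b_j},$$
where $\sigma_x,\sigma_z$ are Pauli matrices. Then $E_{\mathbf e}E_{\mathbf e'}=(-1)^{\mathbf e*\mathbf e'}E_{\mathbf e'}E_{\mathbf e}$, and this product equals $E_{\mathbf e+\mathbf e'}$ up to a phase.

The *symmetric depolarizing channel* $\mathcal M$ with parameter $0\le p\le1$ applies $E_{\mathbf e}$ with probability $(p/3)^{\mathrm{wt}(\mathbf e)}(1-p)^{n-\mathrm{wt}(\mathbf e)}$.

Let $C^\perp$ be a binary subspace of $\mathbb F_4^n$ of dimension $n-k$ that is contained in its $*$-dual $C$. An $[[n,k]]$ *stabilizer code* $Q$ is a joint eigenspace of the commuting operators $E_{\mathbf c}$, $\mathbf c\in C^\perp$ [6]. The choice of eigenvalues plays no role, so we identify codes with the same $C^\perp$. The *fidelity* of $Q$ is
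$$F(Q)=\max_{\mathcal R}\ \min_{|\psi\rangle\in Q}\ \langle\psi|\,\mathcal R\mathcal M(|\psi\rangle\langle\psi|)\,|\psi\rangle ,$$
where $\mathcal R$ runs over recovery channels and $|\psi\rangle$ over unit vectors. All bounds below hold already for minimum weight decoding.

### B. Quantum Enumerators

For a stabilizer code, the Shor–Laflamme enumerators [5] $B_j$ and $B_j^\perp$ are the numbers of vectors of weight $j$ in $C$ and in $C^\perp$. Thus $B_0=B_0^\perp=1$, and
$$D_j=B_j-B_j^\perp$$
is the number of vectors of weight $j$ in $C\setminus C^\perp$.

Let $B(x,y)=\sum_jB_jx^{n-j}y^j$, and define $B^\perp(x,y)$ likewise. The MacWilliams identity states that
$$B(x,y)=2^{k-n}B^\perp(x+3y,\,x-y).\tag{1}$$
For completeness we recall its standard proof. Factoring over the coordinates gives
$$\sum_{\mathbf e}(-1)^{\mathbf e*\mathbf c}x^{n-\mathrm{wt}(\mathbf e)}y^{\mathrm{wt}(\mathbf e)}=(x+3y)^{n-\mathrm{wt}(\mathbf c)}(x-y)^{\mathrm{wt}(\mathbf c)}.$$
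Now average over $\mathbf c\in C^\perp$. The sign averages to $1$ if $\mathbf e\in C$ and to $0$ otherwise, which gives (1).

## III. Bound on the Fidelity of a Single Code

The next theorem is the quantum form, given in [1, Theorem 1], of Poltyrev's union bound [4]. With binomial coefficients outside their usual range taken to be zero, let
$$G(m,w)=\sum_{t=0}^m\binom wt2^t\sum_{h=\lceil (w-t)/2\rceil}^{m-t}\binom{w-t}{h}\binom{n-w}{m-t-h}3^{m-t-h}.$$

**Theorem 1.** Every stabilizer code $Q$ of length $n$ satisfies
$$1-F(Q)\le\sum_{m=1}^n\Big(\frac p3\Big)^m(1-p)^{n-m}\min\Big\{\binom nm3^m,\ \sum_{w=1}^{\min(2m,n)}D_w\,G(m,w)\Big\}.\tag{2}$$

*Proof.* An error $E_{\mathbf e}$ multiplies the eigenvalue of each $E_{\mathbf c}$, $\mathbf c\in C^\perp$, by $(-1)^{\mathbf e*\mathbf c}$. Measuring these operators therefore reveals the coset $\mathbf e+C$ without changing the state. Apply $E_{\mathbf z}$, where $\mathbf z$ is a fixed lightest vector of this coset, and put $\mathbf c=\mathbf e+\mathbf z\in C$. If $\mathbf c\in C^\perp$, every code state is restored. Hence $1-F(Q)\le\Pr(\mathbf c\notin C^\perp)$.

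Suppose that $\mathrm{wt}(\mathbf e)=m$ and $\mathbf c\notin C^\perp$. Then $\mathrm{wt}(\mathbf e+\mathbf c)\le m$, and so $1\le\mathrm{wt}(\mathbf c)\le2m$.

Now fix $\mathbf c$ of weight $w$. On its support, let $\mathbf e$ agree with $\mathbf c$ in $h$ positions and take one of the two other nonzero values in $t$ positions. Then
$$\mathrm{wt}(\mathbf e+\mathbf c)-\mathrm{wt}(\mathbf e)=w-t-2h .$$
So exactly $G(m,w)$ errors of weight $m$ satisfy $\mathrm{wt}(\mathbf e+\mathbf c)\le m$. Summing over $\mathbf c\in C\setminus C^\perp$ bounds the number of uncorrected errors of weight $m$ by the second entry of the minimum. The first entry is the number of all errors of weight $m$. ∎

## IV. Bounds on the Average Fidelity

### A. Averaging over an Ensemble

An *ensemble* is a nonempty set of $[[n,k]]$ stabilizer codes with the uniform distribution. A bar denotes the average over it.

**Corollary 2.** For every ensemble, (2) holds with $\bar F$ and $\bar D_w$ in place of $F(Q)$ and $D_w$.

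*Proof.* The average of a minimum is at most the minimum of the averages. ∎

We compute all our averages with the following well known fact (compare [6] and [8, Lemma 1]).

**Lemma 3.** Let $S$ be a random $d$-dimensional subspace of an $r$-dimensional binary space $V$. Suppose that the distribution of $S$ is invariant under a group of linear maps that is transitive on $V\setminus\{\mathbf 0\}$. Then each nonzero vector of $V$ lies in $S$ with probability $(2^d-1)/(2^r-1)$.

*Proof.* These $2^r-1$ probabilities are equal, and their sum is $|S\setminus\{\mathbf 0\}|=2^d-1$. ∎

**Theorem 4** ([1, Theorem 4]). For the ensemble of all $[[n,k]]$ stabilizer codes and $1\le j\le n$,
$$\bar B_j^\perp=\frac{2^{n-k}-1}{4^n-1}\binom nj3^j,\qquad \bar B_j=\frac{2^{n+k}-1}{4^n-1}\binom nj3^j .$$

*Proof.* The invertible linear maps that preserve $*$ permute the ensemble, and they are transitive on nonzero vectors. Indeed, if $\mathbf e*\mathbf z=1$ and $\mathbf h=\mathbf e+\mathbf z$, then $\mathbf c\mapsto\mathbf c+(\mathbf c*\mathbf h)\mathbf h$ preserves $*$ and exchanges $\mathbf e$ and $\mathbf z$. Any two nonzero vectors admit a common such $\mathbf z$, since two hyperplanes do not cover the space.

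Apply Lemma 3 to $C^\perp$ and to $C$, and sum over the $\binom nj3^j$ vectors of weight $j$. ∎

### B. Expurgated Ensembles

**Theorem 5** ([1, Theorem 6]). Given an ensemble and a set $I\subseteq\{1,\dots,n\}$, suppose that
$$\theta=1-\sum_{j\in I}\bar D_j>0 .$$
Then the codes with $D_j=0$ for all $j\in I$ form a nonempty sub-ensemble, and the average of each $D_w$ over it is at most $\bar D_w/\theta$.

*Proof.* The sum $Z=\sum_{j\in I}D_j$ is a nonnegative integer, so $\Pr(Z=0)\ge1-\bar Z=\theta$. Since $D_w\ge0$, its average given $Z=0$ is at most $\bar D_w/\Pr(Z=0)$. ∎

## V. Bounds on the Fidelity of Random CSS Codes

Let $n\ge2$, $0\le k_1\le k_2\le n$ and $k=k_2-k_1$. An $(n,k_1,k_2)$ *CSS code* [12], [13] is an $[[n,k]]$ stabilizer code with
$$C^\perp=C_1\times C_2^\perp .$$
Here $C_1\subseteq C_2\subseteq\mathbb F_2^n$ are subspaces of dimensions $k_1$ and $k_2$, and $C_2^\perp$ is the Euclidean dual of $C_2$. A uniformly random CSS code is thus a uniformly random nested pair $(C_1,C_2)$. Put
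$$u=\frac{2^{k_1}-1}{2^n-1},\qquad v=\frac{2^{n-k_2}-1}{2^n-1},\qquad s=v\cdot\frac{2^{k_1}-1}{2^{n-1}-1},$$
$$\alpha=1-u-v+s,\qquad \beta=u+v-\tfrac32s,\qquad \gamma=\tfrac12s .$$

**Theorem 6** ([1, Theorem 18]). For the ensemble of all $(n,k_1,k_2)$ CSS codes and $1\le j\le n$,
$$\bar B_j^\perp=\binom nj\big(\beta+3^j\gamma\big),\qquad \bar B_j=2^{k-n}\binom nj\big(2^n\beta+3^j\alpha\big).\tag{3}$$

*Proof.* Let $\mathbf a,\mathbf b\in\mathbb F_2^n$ be nonzero. Invertible linear maps permute the nested pairs. Hence $C_1$ and $C_2$, and with them $C_2^\perp$, are each uniform among the subspaces of their dimension. By Lemma 3, the vector $(\mathbf a,\mathbf 0)$ lies in $C^\perp$ with probability $u$, and $(\mathbf 0,\mathbf b)$ with probability $v$.

Next consider $(\mathbf a,\mathbf b)$. The event $\mathbf b\in C_2^\perp$ says that both $C_1$ and $C_2$ lie in the hyperplane $H=\mathbf b^\perp$. So if $\mathbf a\cdot\mathbf b=1$, the vector $(\mathbf a,\mathbf b)$ never lies in $C^\perp$. If $\mathbf a\cdot\mathbf b=0$, condition on this event. The pair becomes a uniformly random nested pair in $H$, and Lemma 3 with $V=H$ gives
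$$\Pr\big((\mathbf a,\mathbf b)\in C^\perp\big)=v\cdot\frac{2^{k_1}-1}{2^{n-1}-1}=s .$$
(If $v=0$, this holds trivially.)

Fix a support of size $j\ge1$. Over the $3^j$ vectors with this support, the signs $(-1)^{\mathbf a\cdot\mathbf b}$ add up to $(1+1-1)^j=1$. So $(3^j+1)/2$ of these vectors have $\mathbf a\cdot\mathbf b=0$. One of them has the form $(\mathbf a,\mathbf 0)$ and one has the form $(\mathbf 0,\mathbf b)$. Therefore
$$\bar B_j^\perp=\binom nj\Big(u+v+\frac{3^j-3}{2}\,s\Big),$$
which is the first formula.

Since $\alpha+\beta+\gamma=1=\bar B_0^\perp$, we have shown that
$$\bar B^\perp(x,y)=\alpha\,x^n+\beta\,(x+y)^n+\gamma\,(x+3y)^n .$$
Identity (1) is linear, so it holds for the averages and gives
$$\bar B(x,y)=2^{k-n}\big[\alpha\,(x+3y)^n+\beta\,(2x+2y)^n+\gamma\,(4x)^n\big].$$
The coefficient of $x^{n-j}y^j$ is the second formula. ∎

We can now state the main result of [1] in one piece.

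**Theorem 7.** Consider either the ensemble of all $[[n,k]]$ stabilizer codes or the ensemble of all $(n,k_1,k_2)$ CSS codes with $n\ge2$. For $1\le w\le n$ we have, respectively,
$$\bar D_w=\frac{2^{n+k}-2^{n-k}}{4^n-1}\binom nw3^w,\qquad \bar D_w=\binom nw\Big[(2^k-1)\beta+(2^{k-n}\alpha-\gamma)3^w\Big].$$
Let $I\subseteq\{1,\dots,n\}$ satisfy $\theta=1-\sum_{w\in I}\bar D_w>0$. Then the ensemble contains codes with $D_w=0$ for all $w\in I$. In the symmetric depolarizing channel with any $p\in[0,1]$, their average fidelity $\bar F_I$ satisfies
$$1-\bar F_I\le\sum_{m=1}^n\Big(\frac p3\Big)^m(1-p)^{n-m}\min\Big\{\binom nm3^m,\ \frac1\theta\sum_{\substack{1\le w\le\min(2m,n)\\ w\notin I}}\bar D_w\,G(m,w)\Big\}.$$

*Proof.* Theorems 4 and 6 give $\bar D_w$. Apply Corollary 2 to the sub-ensemble of Theorem 5. ∎

The choice $I=\emptyset$ gives the bound for the whole ensemble. For $k\ge1$, the choice $I=\{1,\dots,d-1\}$ shows that a CSS code of minimum distance at least $d$ exists whenever $\sum_{w=1}^{d-1}\bar D_w<1$. This is the Gilbert–Varshamov type bound of [1, Theorem 19].

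## VI. Asymptotic Form of the CSS Enumerators

The asymptotic enumerators are immediate from (3). We write $f\sim g$ if $f/g\to1$.

**Corollary 8.** Let $n\to\infty$, $k_1/n\to R_1$ and $k_2/n\to R_2$, where $0<R_1\le R_2<1$. Then for the CSS ensemble, uniformly in $1\le j\le n$,
$$\bar B_j^\perp\sim\binom nj\big(2^{k_1-n}+2^{-k_2}+3^j2^{k_1-k_2-n}\big),$$
$$\bar B_j\sim\binom nj\big(2^{k_2-n}+2^{-k_1}+3^j2^{k_2-k_1-n}\big).$$

*Proof.* We have $u\sim2^{k_1-n}\to0$, $v\sim2^{-k_2}\to0$ and $s\sim2uv$. Hence $\alpha\sim1$, $\beta\sim u+v$ and $\gamma\sim uv$. These three numbers do not depend on $j$ and are positive for large $n$, so the estimates can be substituted into (3). ∎

Taking $\frac1n\log_4$ at $j=\lfloor\xi n\rfloor$, $0<\xi\le1$, gives the exponents of [1, Theorem 20] for these rates.

**Remark.** In [1] these exponents are the input to a numerical evaluation of lower bounds on reliability functions and capacities. We do not repeat that evaluation, and we make no claim about a gap between the best CSS codes and the best stabilizer codes. The capacities of the two classes are studied in [10].

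## VII. Appendix

We check that (3) agrees with the formula printed in [1]. None of the proofs above depends on this check.

Let $[r]=\prod_{i=1}^r(2^i-1)$ and $\begin{bmatrix}r\\ d\end{bmatrix}=\dfrac{[r]}{[d][r-d]}$, with the convention $1/[r]=0$ for $r<0$. Put $l=n-k_2$. The constants of [1, Theorem 18] are
$$c_1=\begin{bmatrix}n\\ k_2\end{bmatrix}\begin{bmatrix}k_2\\ k_1\end{bmatrix}=\frac{[n]}{[k_1][k][l]},$$
$$c_2=\begin{bmatrix}n-1\\ k_1-1\end{bmatrix}\begin{bmatrix}n-k_1\\ k_2-k_1\end{bmatrix}+\begin{bmatrix}n-1\\ k_2\end{bmatrix}\begin{bmatrix}k_2\\ k_1\end{bmatrix}=\frac{[n-1]}{[k_1-1][k][l]}+\frac{[n-1]}{[k_1][k][l-1]},$$
$$c_3=\begin{bmatrix}n-2\\ k_2-1\end{bmatrix}\begin{bmatrix}k_2-1\\ k_1-1\end{bmatrix}=\frac{[n-2]}{[k_1-1][k][l-1]}.$$
The last of these presupposes $n\ge2$, as we did. Since $[r]/[r-1]=2^r-1$, we get $c_2/c_1=u+v$ and $c_3/c_1=s$. So (3) reads
$$\bar B_j^\perp=\frac1{c_1}\binom nj\Big[c_2-\frac32c_3+\frac{c_3}2\,3^j\Big],$$
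$$\bar B_j=\frac{1}{2^{k_1+n-k_2}c_1}\binom nj\Big[2^n\Big(c_2-\frac32c_3\Big)+3^j(c_1-c_2+c_3)\Big].$$
These are equations (30) and (31) of [1].
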